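\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Quat}{\mathbb{H}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\RE}{R_{\bar{E}}}
\newcommand{\VE}{V_{\bar{E}}}
\newcommand{\pE}{p_{\bar{E}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Stability Proof for an\\ Equivariant Inertial Navigation Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A position-aided Inertial Navigation System (INS) recovers the attitude, velocity and position of a vehicle from a gyroscope, an accelerometer and a GNSS receiver.
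Van Goor, Hamel and Mahony gave an observer for this task whose error is almost-globally asymptotically and locally exponentially stable.
This paper gives a short, self-contained proof of their theorem under the hypotheses used in their proof, namely that the specific acceleration in the inertial frame is bounded, uniformly continuous and persistently exciting.
The attitude error, including its coupling to the translation error, is the image of an unnormalised quaternion that obeys a linear differential equation.
This quaternion tends to a real number, and the observer converges exactly when that number is nonzero.
The proof covers all positive gains and shows that, for each initial translation error, the exceptional initial attitude errors form a projective plane.
\end{abstract}

\section{Introduction}

An Inertial Navigation System (INS) integrates the readings of an inertial measurement unit (IMU) to track the attitude, velocity and position of a vehicle, and uses an aiding sensor to remove the drift.
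When the only aid is a GNSS position, attitude has to be inferred from the way the vehicle accelerates.
The error dynamics of an observer are then nonlinear and time-varying, with coupled rotational and translational parts, and it is not obvious what happens after a poor initialisation.

\citet[Theorem 4.1]{vangoor2023ins} constructed an observer for this problem from a symmetry of the INS dynamics, and showed that its error is almost-globally asymptotically and locally exponentially stable under persistence of excitation.
Their proof builds a Lyapunov function for the full error, bounds its derivative using trace identities, and applies Barbalat's lemma.
It then uses two lemmas of \citet{vangoor2023vaa} to propagate the excitation and identify the limit set, a Taylor expansion to obtain instability, and the attitude observer theorem of \citet[Theorem 4.3]{trumpf2012} to obtain almost-global and exponential stability.
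The design was developed further by \citet{vangoor2025} and appears in the tutorial of \citet{berkane2026}.
\citet{saha2026} carry it over to SLAM with a similar Lyapunov analysis; for the almost-global claim they reduce to the case of zero translation error, a step they attribute to \citet{vangoor2025}.
Related cascades have been treated through almost-global input-to-state stability \citep{wang2021}.
Recently, \citet{bouazza2026} analysed a cascade on the 2-sphere with a constant reference direction using a Lyapunov function and Barbalat's lemma, and measured the exceptional set by fixing the translation error and applying Fubini's theorem.
The same slicing is used below.

Linear structure has been found in attitude estimation several times.
The work closest to the present method is that of \citet[Theorem 1]{berkane2016}, who showed that the Rodrigues vector of the complementary filter error satisfies a linear equation when the measurements are exact and the weights are constant.
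That a vector measurement is a linear constraint on the attitude quaternion is the basis of the filter of \citet{choukroun2006}, and is closely related to Davenport's q-method.
It is also classical that the gradient flow of a quadratic form on a sphere is a normalised linear flow \citep{helmke1994}.

This paper applies these ideas to reprove the theorem of \citet{vangoor2023ins}.
A translation error makes the equation for the Rodrigues vector quadratic, but the equation for an unnormalised quaternion stays linear, and it is valid on all of $\SO(3)$.
Two estimates for this linear equation give the limit set, the instability, the almost-global convergence and the exponential rate.
No Lyapunov function for the cascade is constructed, and neither Barbalat's lemma nor any theorem on attitude observers, cascades or excitation is invoked.
Apart from elementary facts about differential equations, the proof uses only the theorems of Arzel\`a--Ascoli and Fubini.
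It also removes the original gain restriction $l_v < l_p^2/4$.

Three points left implicit in the original statement are made explicit here.
The specific acceleration in the inertial frame is bounded and uniformly continuous, as required by Lemma 6.2 of \citet{vangoor2023ins}.
The position is bounded where, and only where, the auxiliary state is claimed to be bounded.
Finally, the ``set of unstable equilibria'' is an unstable invariant set, whose points need not be at rest.
Section~\ref{sec:examples} shows that the statement would be false without each of these readings.

\section{Preliminaries}

Let $\SO(3)$ be the group of rotation matrices, and for $\Omega \in \R^3$ let $\Omega^\times$ be the skew-symmetric matrix with $\Omega^\times x = \Omega \times x$.
Elements of the extended special Euclidean group $\SE_2(3)$ are written as pairs $(R,V) \in \SO(3) \times \R^{3\times 2}$; only this manifold structure is needed.
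The Euclidean norm of a vector or matrix is $|\cdot|$, and the operator norm is $\|\cdot\|$.

A signal $u : [0,\infty) \to \R^3$ is \emph{persistently exciting} if, for some $\mu, T > 0$,
\begin{align}
    \int_t^{t+T} |b \times u(\tau)|^2 \, \td\tau \geq \mu
    \qquad \text{whenever } t \geq 0 \text{ and } |b| = 1.
    \label{eq:pe}
\end{align}
An equilibrium is \emph{almost-globally asymptotically stable} if it is stable and attracts every initial condition outside a set of measure zero.

\subsection{Quaternions}

A quaternion $q \in \Quat \simeq \R^4$ is written $q = \eta + \xi$, with real part $\eta \in \R$ and vector part $\xi \in \R^3$.
The norm is multiplicative, and the quaternion product of $x,y \in \R^3$ is $xy = -x^\top y + x \times y$.
In particular,
\begin{align}
    yy &= -|y|^2, & qy - yq &= 2\, \xi \times y.
    \label{eq:product}
\end{align}
Every $q \neq 0$, whether or not it has unit length, defines a rotation by $\Rot(q)x := qxq^{-1}$.
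The restriction of $\Rot$ to the unit sphere $S^3$ is the usual double cover of $\SO(3)$, and
\begin{align}
    |\Rot(q) - I_3| &= \sqrt{8}\, \frac{|\xi|}{|q|}, &
    \tr \Rot(q) + 1 &= 4\, \frac{\eta^2}{|q|^2}.
    \label{eq:distances}
\end{align}

\section{Problem Description}

The attitude $R \in \SO(3)$, velocity $v \in \R^3$ and position $p \in \R^3$ of the vehicle evolve for $t \geq 0$ according to
\begin{align}
    \dot{R} &= R\Omega^\times, & \dot{v} &= Ra + g, & \dot{p} &= v,
    \label{eq:system}
\end{align}
where $g$ is the constant gravity vector and the IMU signals $\Omega, a$ are continuous.
The position $p$ is measured.
Write $V = (v \; p) \in \R^{3 \times 2}$.

\subsection{Observer Architecture}

The observer of \citet{vangoor2023ins} has an estimate $\hat{R} \in \SO(3)$, $\hat{V} = (\hat{v} \; \hat{p})$, an auxiliary state $V_Z = (v_Z \; p_Z)$, and gains $c, l_v, l_p$.
With the correction terms substituted, it reads
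\begin{equation}
\begin{aligned}
    \dot{\hat{R}} &= \hat{R}\Omega^\times + \Omega_\Delta^\times \hat{R}, &
    \Omega_\Delta &= c\,(\hat{p} - p_Z) \times (p - p_Z), \\
    \dot{\hat{v}} &= \hat{R}a + g + l_v(p - \hat{p}) + \Omega_\Delta^\times(\hat{v} - v_Z), \qquad &
    \dot{v}_Z &= g + l_v(p - p_Z), \\
    \dot{\hat{p}} &= \hat{v} + l_p(p - \hat{p}) + \Omega_\Delta^\times(\hat{p} - p_Z), &
    \dot{p}_Z &= v_Z + l_p(p - p_Z).
\end{aligned}
\label{eq:observer}
\end{equation}
In terms of $Y := V - V_Z$ and $\hat{Y} := \hat{V} - V_Z$, their error $\bar{E} = (\RE, \VE) \in \SE_2(3)$ is
\begin{align}
    \RE &:= R\hat{R}^\top, & \VE &:= Y - \RE \hat{Y}.
    \label{eq:error}
\end{align}
Let $y = p - p_Z$ and $\pE$ be the second columns of $Y$ and $\VE$, so that $\hat{p} - p_Z = \RE^\top (y - \pE)$.

We recall the error dynamics.
Subtracting the equations for $V_Z$ from those for $V$ and $\hat{V}$ gives
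\begin{align}
    \dot{Y} &= YF + (Ra \;\; 0), &
    \dot{\hat{Y}} &= \hat{Y}F + (\hat{R}a \;\; 0) + \Omega_\Delta^\times \hat{Y}, &
    F &:= \begin{pmatrix} 0 & 1 \\ -l_v & -l_p \end{pmatrix}.
    \label{eq:Y}
\end{align}
Since $\dot{R}_{\bar{E}} = -\RE \Omega_\Delta^\times$, the terms in $a$ and $\Omega_\Delta$ cancel from $\dot{V}_{\bar{E}}$, leaving
\begin{align}
    \dot{R}_{\bar{E}} &= -c\, \RE \big( (\RE^\top (y - \pE)) \times y \big)^\times, &
    \dot{V}_{\bar{E}} &= \VE F.
    \label{eq:error_dynamics}
\end{align}
The true trajectory and an arbitrary $V_Z(0)$ are fixed throughout.
They determine $y$, so \eqref{eq:error_dynamics} is a time-varying system on $\SE_2(3)$.
Its solutions exist for all $t \geq 0$ because $\SO(3)$ is compact and the second equation is linear.
At each time, \eqref{eq:error} is a diffeomorphism between estimates and errors, so null sets of initial errors correspond to null sets of initial estimates.

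\section{Observer Analysis}

\begin{theorem}[{\citealp[Theorem 4.1]{vangoor2023ins}}]
\label{thm:main}
Consider the system \eqref{eq:system} and the observer \eqref{eq:observer} with any gains $c, l_v, l_p > 0$.
Suppose that $Ra$ is bounded, uniformly continuous and persistently exciting, and let
\begin{align*}
    \bar{E}_s &:= \{ (I_3, 0) \}, &
    \bar{E}_u &:= \{ (Q, 0) \in \SE_2(3) \mid \tr Q = -1 \}.
\end{align*}
Then the error \eqref{eq:error} has the following properties.
\begin{enumerate}
    \item Every solution $\bar{E}$ converges to $\bar{E}_s$ or to $\bar{E}_u$.
    The signal $V - V_Z$ is bounded and uniformly continuous, and so is $V_Z$ if $p$ is bounded.
    \item The set $\bar{E}_u$ is invariant and contains every equilibrium other than $(I_3,0)$.
    It is unstable at each of its points: any neighbourhood of such a point contains an initial error whose solution converges to $\bar{E}_s$.
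    \item The equilibrium $\bar{E}_s$ is almost-globally asymptotically stable, and it is locally exponentially stable uniformly in the initial time.
\end{enumerate}
Moreover, $\bar{E} \in \bar{E}_s$ implies $(\hat{R}, \hat{v}, \hat{p}) = (R, v, p)$, and $\bar{E} \to \bar{E}_s$ implies that $R - \hat{R}$, $v - \hat{v}$ and $p - \hat{p}$ tend to zero.
\end{theorem}

\begin{proof}
Two short lemmas are used, and both are proved in the appendix.

\underline{Proof of item 1}):
The matrix $F$ has characteristic polynomial $s^2 + l_p s + l_v$, so it is Hurwitz.
Hence $\VE \to 0$ exponentially and, by \eqref{eq:Y}, both $Y$ and $\dot{Y}$ are bounded.
If $p$ is bounded, then so are $V_Z$ and $\dot{V}_Z$, because $\dot{V}_Z = V_Z F + (g + l_v p \;\;\; l_p p)$.
It remains to study $\RE$.

Choose a unit quaternion $q(0)$ with $\Rot(q(0)) = \RE(0)$, and let $q = \eta + \xi$ solve the \emph{linear} equation
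\begin{align}
    \dot{q} &= c\, y^\times y^\times \xi + d, & d &:= \tfrac{c}{2}\, \pE\, q\, y,
    \label{eq:lift}
\end{align}
in which $d$ is a quaternion product.
By Lemma~\ref{lem:lift} and uniqueness of solutions of \eqref{eq:error_dynamics}, $\RE = \Rot(q)$ for all time.

Equation \eqref{eq:Y} gives $\ddot{y} + l_p \dot{y} + l_v y = Ra$, so by Lemma~\ref{lem:decay} the transition matrix $\Phi$ of $\dot{x} = c\, y^\times y^\times x$ decays exponentially.
There are therefore $K, \lambda > 0$, independent of $\bar{E}(0)$, such that for $t \geq s \geq 0$,
\begin{align}
    \|\Phi(t,s)\| &\leq K e^{-2\lambda(t-s)}, &
    \big(1 + \tfrac{c}{2} \sup |y|\big)\, |\VE(t)| &\leq K e^{-\lambda (t-s)} |\VE(s)|.
    \label{eq:constants}
\end{align}
Put $\kappa := K|\VE(0)|/\lambda$ and $\delta := \kappa e^{\kappa}$.
Since $\xi^\top y^\times y^\times \xi \leq 0$, one has $\ddt |q| \leq |d| \leq \lambda \kappa e^{-\lambda t} |q|$.
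Thus $|q|$ grows by at most the factor $e^\kappa$ over any time interval, and
\begin{align}
    |d(s)| \leq \lambda \delta e^{-\lambda s} |q(t)| \qquad \text{for all } s \geq t \geq 0.
    \label{eq:d}
\end{align}
The real part of \eqref{eq:lift} gives $|\dot{\eta}| \leq |d|$.
Hence $\eta$ has a limit $\eta_\infty$, and integrating \eqref{eq:d} over $[t,\infty)$ yields
\begin{align}
    |\eta(t) - \eta_\infty| \leq \delta e^{-\lambda t} |q(t)|.
    \label{eq:eta}
\end{align}
For the vector part, variation of constants and \eqref{eq:d} with $t = 0$ yield
\begin{align}
    |\xi(t)|
    \leq K e^{-2\lambda t} |\xi(0)| + \int_0^t K e^{-2\lambda(t-s)} \lambda \delta e^{-\lambda s} \, \td s
    \leq K \big( |\xi(0)| + \delta \big) e^{-\lambda t}.
    \label{eq:xi}
\end{align}

Now apply \eqref{eq:distances}.
If $\eta_\infty \neq 0$, then $|\xi|/|q| \to 0$ by \eqref{eq:xi}, so $\bar{E} \to \bar{E}_s$.
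If $\eta_\infty = 0$, then $\eta/|q| \to 0$ by \eqref{eq:eta}, so $\tr \RE \to -1$ and, as $\SO(3)$ is compact, $\bar{E} \to \bar{E}_u$.

\underline{Proof of item 2}):
If $\VE(0) = 0$, then $\VE \equiv 0$ and $d \equiv 0$, so $\eta$ is constant.
Among these errors, $\bar{E}_u$ is given by $\eta = 0$, and it is therefore invariant.
Those with $\eta \neq 0$ come arbitrarily close to every point of $\bar{E}_u$, and they converge to $\bar{E}_s$ because $\eta_\infty = \eta \neq 0$.
By item 1, there is no equilibrium outside $\bar{E}_s \cup \bar{E}_u$.

\underline{Proof of item 3}):
Suppose that $\bar{E}(0)$ is so close to $\bar{E}_s$ that $|\eta(0)| \geq 3/4$ and $\delta \leq 1/4$.
By \eqref{eq:d}, $|\eta(t) - \eta(0)| \leq \delta$, so $|q(t)| \geq 1/2$ for all $t$.
Then \eqref{eq:distances} and \eqref{eq:xi} give
\begin{align*}
    |\RE(t) - I_3| \leq 2K \big( |\RE(0) - I_3| + \sqrt{8}\, \delta \big) e^{-\lambda t},
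    \qquad \delta \leq 2\kappa = \frac{2K}{\lambda} |\VE(0)|.
\end{align*}
Together with the decay of $\VE$, this is local exponential stability.
The same constants serve for every initial time, since \eqref{eq:constants} involves only $t - s$.

For almost-global convergence, fix $\VE(0)$.
This fixes the coefficients of \eqref{eq:lift}, so $\eta_\infty$ is a linear function of $q(0) \in \Quat$; note that \eqref{eq:eta} holds for every solution, by scaling.
This function is not identically zero: if $\delta e^{-\lambda t_1} < 1$, then the solution with $q(t_1) = 1$ has $|1 - \eta_\infty| < 1$ by \eqref{eq:eta}.
Its kernel is thus a hyperplane, and the values of $\RE(0)$ for which $\bar{E} \not\to \bar{E}_s$ form a projective plane in $\SO(3) \simeq \R\mathrm{P}^3$, which has measure zero.
The basin of $\bar{E}_s$ is open, by local exponential stability and continuous dependence on initial conditions.
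Its complement is therefore measurable, and has measure zero by Fubini's theorem.

The final assertions follow from the boundedness of $Y$ and the identities $\hat{R} = \RE^\top R$ and $V - \hat{V} = (I_3 - \RE^\top) Y + \RE^\top \VE$.
\end{proof}

\begin{remark}
When $\VE = 0$ and $\eta \neq 0$, the Rodrigues vector $\xi/\eta$ solves $\dot{x} = c\, y^\times y^\times x$, which is the time-varying form of the equation of \citet{berkane2016}.
When $\VE \neq 0$, the real part $\eta$ can pass through zero.
The Rodrigues vector then escapes to infinity, while \eqref{eq:lift} remains regular.
\end{remark}

\section{Examples}
\label{sec:examples}

This section is not needed for the proof.
It justifies the three places where Theorem~\ref{thm:main} is worded more explicitly than the original statement.
The gains are arbitrary and $g = 9.81\, \eb_3$.

\emph{Uniform continuity cannot be omitted.}
Take $R \equiv I_3$ and $p(t) = e^{-2t} \sin(e^t)\, \eb_1$.
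Then $p$, $v$ and $Ra = -\sin(e^t)\, \eb_1 - g + O(e^{-t})$ are smooth and bounded.
Uniformly over unit vectors $b$,
\begin{align*}
    \lim_{t \to \infty} \int_t^{t+1} |b \times Ra|^2 \, \td\tau
    = \tfrac{1}{2} |b \times \eb_1|^2 + |b \times g|^2 \geq \tfrac{1}{2},
\end{align*}
so \eqref{eq:pe} holds for a sufficiently large $T$.
Since $p \to 0$ exponentially, the equation for $V_Z$ shows that $y \to -g/l_v$ exponentially.
Hence there is a time $t_1$ with $c \int_{t_1}^\infty |y \times \eb_3|\, |y| \, \td t \leq 1/2$.
Take $\VE \equiv 0$ and the solution of \eqref{eq:lift} with $q(t_1) = 1 + \eb_3$.
For $t \geq t_1$, one has $\eta = 1$, $|\xi| \leq 1$ and $|\eb_3^\top \dot{\xi}| \leq c\, |y \times \eb_3|\, |y|$, so $|\xi| \geq 1/2$.
By \eqref{eq:distances}, $\tr \RE$ stays in $[1, 11/5]$, and $\bar{E}$ does not approach $\bar{E}_s \cup \bar{E}_u$.

\emph{The boundedness assumptions are forced by the original conclusion.}
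Suppose that $Ra$ is uniformly continuous and that $V_Z$ is bounded, as the original item 1 asserts.
Integrating the equation for $v_Z$ shows that $P(t) := \int_t^{t+1} p \, \td\tau$ is bounded, and hence so is
\begin{align*}
    P(t+2) - 2P(t+1) + P(t) = \int_{[0,1]^3} \ddot{p}(t + s_1 + s_2 + s_3) \, \td s.
\end{align*}
By uniform continuity, this differs from $\ddot{p}(t) = Ra + g$ by a bounded amount.
Thus $Ra$ is bounded, then $y$ is bounded by \eqref{eq:Y}, and so is $p = p_Z + y$.
Boundedness of $V_Z$ is not automatic: the helix $p(t) = (\cos t, \sin t, t)^\top$ satisfies all three hypotheses on $Ra$, and $p_Z = p - y$ is unbounded along it.

\emph{Points of $\bar{E}_u$ need not be at rest.}
At the half-turn $\bar{E} = (2bb^\top - I_3, 0)$ about a unit vector $b$, one finds $\Omega_\Delta = 2c\, (b^\top y)\, b \times y$.
This vanishes only when $y$ is parallel or perpendicular to $b$, so solutions generally move within $\bar{E}_u$.
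What does hold, by items 2 and 3, is that the unstable equilibria are exactly the equilibria that lie in $\bar{E}_u$, and that every other solution in $\bar{E}_u$ is unstable as well.

\section{Conclusion}

This paper gives a short proof of the stability theorem for the INS observer of \citet{vangoor2023ins}, for all positive gains and for a bounded, uniformly continuous and persistently exciting specific acceleration in the inertial frame.
Once the translation error is given, the attitude error is the image of a linear flow on the quaternions.
The vector part of this flow decays and its real part converges, so a single linear function of the initial quaternion decides whether the estimate converges to the true state.

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}
\label{lem:lift}
Let $y(t), z(t) \in \R^3$ be continuous, and let $q = \eta + \xi$ solve $\dot{q} = c\, y^\times y^\times \xi + \frac{c}{2}\, z q y$ with $q(0) \neq 0$.
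Then $q$ never vanishes, and $Q := \Rot(q)$ satisfies
\begin{align*}
    \dot{Q} = -c\, Q \big( (Q^\top (y - z)) \times y \big)^\times.
\end{align*}
\end{lemma}

\begin{proof}
A nonzero solution of a homogeneous linear equation never vanishes.
By \eqref{eq:product},
\begin{align*}
    yqy + |y|^2 q = y(qy - yq) = 2\, y \times (\xi \times y) = -2\, y^\times y^\times \xi,
\end{align*}
so $\dot{q} = -\frac{c}{2} \big( (y - z) q y + |y|^2 q \big)$.
As $(y - z) q = q\, (Q^\top (y - z))$, this is $\dot{q} = qh$ with
\begin{align*}
    h := -\tfrac{c}{2} \big( (Q^\top (y - z))\, y + |y|^2 \big).
\end{align*}
Twice the vector part of $h$ is $\omega := -c\, (Q^\top (y - z)) \times y$.
Hence, for each fixed $x \in \R^3$,
\begin{align*}
    \dot{Q} x = \ddt (q x q^{-1}) = q (hx - xh) q^{-1} = Q (\omega \times x),
\end{align*}
where the last step uses \eqref{eq:product} again.
\end{proof}

The second lemma is a variant of the classical excitation criterion of \citet{morgan1977}.
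It is proved directly by passing to a limiting equation, in the manner of \citet{artstein1978}, which avoids first showing that $y$ is persistently exciting.

\begin{lemma}
\label{lem:decay}
Let $c > 0$, and let $y : [0,\infty) \to \R^3$ be twice differentiable with $y$ and $\dot{y}$ bounded.
Suppose that $u := \ddot{y} + l_p \dot{y} + l_v y$ is bounded, uniformly continuous and satisfies \eqref{eq:pe}.
Then there is $\rho \in (0,1)$ such that the transition matrix of $\dot{x} = c\, y^\times y^\times x$ satisfies $\|\Phi(t,s)\| \leq \rho^{\lfloor (t-s)/T \rfloor}$ for all $t \geq s \geq 0$.
\end{lemma}

\begin{proof}
Since $\ddt |x|^2 = -2c\, |y \times x|^2 \leq 0$, it suffices to show that $\sup_{t \geq 0} \|\Phi(t+T,t)\| < 1$.
If not, there are times $t_n \geq 0$ and unit vectors $b_n$ such that $x_n(\tau) := \Phi(t_n + \tau, t_n) b_n$ satisfies $|x_n(T)| \to 1$.
Let $y_n(\tau) := y(t_n + \tau)$.
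On $[0,T]$, the functions $x_n, y_n, \dot{y}_n, \ddot{y}_n$ are uniformly bounded and equicontinuous, because $\ddot{y} = u - l_p \dot{y} - l_v y$ and the first three have uniformly bounded derivatives.
By the Arzel\`a--Ascoli theorem, they converge uniformly along a subsequence to $x_*, y_*, \dot{y}_*, \ddot{y}_*$.
Now
\begin{align*}
    2c \int_0^T |y_n \times x_n|^2 \, \td\tau = 1 - |x_n(T)|^2 \to 0,
\end{align*}
so $y_* \times x_* \equiv 0$.
Hence $\dot{x}_n = c\, y_n \times (y_n \times x_n) \to 0$ uniformly, and $x_*$ is a constant unit vector $b$.
Differentiating $b \times y_* \equiv 0$ twice shows that
\begin{align*}
    b \times u(t_n + \cdot) \to b \times (\ddot{y}_* + l_p \dot{y}_* + l_v y_*) = 0
\end{align*}
uniformly on $[0,T]$, which contradicts \eqref{eq:pe}.
\end{proof}

\end{document}
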